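\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\win}{\texttt{win}}
\newcommand{\lose}{\texttt{lose}}
\newcommand{\num}{\mathrm{num}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fast Test-and-Set from Few Registers Needs Large Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giakkoupis, Helmi, Higham and Woelfel implemented an obstruction-free test-and-set object for $n$ processes from $O(\log n)$ registers of $O(\log n)$ bits, with solo step complexity $O(\log n)$. Their number of registers is asymptotically optimal. This paper asks whether the registers have to be so large.

We prove that an implementation from $m$ registers of $b$ bits, in which a process running alone from any reachable configuration finishes within $T$ steps, satisfies $m^3 2^b T=\Omega(n)$. For binary registers we prove $m^2T=\Omega(n)$. Thus, with registers of $(1-\epsilon)\log n$ bits, either the number of registers or the solo step complexity is polynomial in $n$. The proof is a reduction from wait-free set agreement, in which decisions are taken from maximum matchings between processes and the values they can write.

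We also give an implementation from $O(bn/2^b)$ registers of $b$ bits with solo step complexity $O(\log n)$, for $4\le b\le\lceil\log n\rceil+3$. Hence, if $m$ and $T$ are limited to $\log^c n$ for a constant $c>1$, then the optimal register size is $\log n-\Theta(\log\log n)$ bits.
\end{abstract}

\section{Introduction}

A \emph{test-and-set} (\emph{TAS}) object singles out one of the processes that access it: the first operation returns 0, and all later ones return 1. We study implementations of this object from atomic read/write registers, in an asynchronous system of $n$ processes. A deterministic implementation cannot be wait-free, but it can be \emph{obstruction-free}, which means that a process finishes if it runs alone for long enough. The number of steps this takes, in the worst case over all reachable configurations, is the \emph{solo step complexity}.

Two implementations with solo step complexity $O(\log n)$ use memory in very different ways. A tournament tree~\cite{AGTV} has $\Theta(n)$ registers, and these can be single bits~\cite{AEF}. The algorithm of Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW} has only $\Theta(\log n)$ registers, which is optimal~\cite{SP,GW}, but its registers hold several process identifiers each. It is natural to ask for both advantages at once. An identifier can be spread over $\log n$ binary registers, so one might expect that polylogarithmically many bits and steps suffice.

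To our knowledge, no earlier result excludes even $O(\log n)$ binary registers together with $O(\log n)$ solo steps. The closest one is due to Alistarh, Ellen and Fedorov~\cite{AEF}. It implies that with $b$-bit registers the solo step complexity is $\Omega(\log n/(\log\log n+b))$. That bound holds for any number of registers, and it places no restriction on algorithms that take logarithmically many steps. Alistarh and Ellen~\cite{AE} recently achieved constant solo step complexity, using an unbounded sequence of registers, some of which hold identifiers. Ovens~\cite{Ovens} proved space lower bounds that exploit a bounded domain size, for consensus.

We show that the two advantages cannot be combined. Even splitting identifiers into two halves has a polynomial cost.

\begin{theorem}\label{thm:lower}
If an obstruction-free TAS implementation for $n$ processes uses $m$ registers of at most $b$ bits and has solo step complexity $T$, then
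\[
  12\,m^3\,2^b\,T\ \ge\ n-1 .
\]
If the registers are binary, then also $20\,m^2T\ge n-1$.
\end{theorem}

For $b=(1-\epsilon)\log n$ this gives $\max\{m,T\}=\Omega(n^{\epsilon/4})$. With polylogarithmically many binary registers it gives $T\ge n/\mathrm{polylog}\,n$, where the previous bound was $\Omega(\log n/\log\log n)$. Our second result shows that $n/2^b$ is the right quantity to measure against.

\begin{theorem}\label{thm:upper}
For every integer $b$ with $4\le b\le\lceil\log n\rceil+3$, a TAS object for $n$ processes has a deterministic obstruction-free implementation with $O(bn/2^b)$ registers of $b$ bits and solo step complexity $O(\log n)$.
\end{theorem}

Together, the two theorems locate the register size at which polylogarithmic time and space become possible.

\begin{corollary}\label{cor:threshold}
Let $c>1$ be a constant. Among obstruction-free TAS implementations with at most $\log^c n$ registers and solo step complexity at most $\log^c n$, the smallest possible register size is $\log n-\Theta(\log\log n)$ bits.
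\end{corollary}

It also follows that the $\Theta(\log^2 n)$ bits of memory used in~\cite{GHHW} are optimal for fast algorithms whose registers all have the same size.

\begin{corollary}\label{cor:bits}
Let $\epsilon>0$ be a constant. An obstruction-free TAS implementation from $m$ registers of $b$ bits with solo step complexity $O(n^{1-\epsilon})$ has $mb=\Omega(\log^2 n)$.
\end{corollary}

These lower bounds leave two cases open. They say nothing about algorithms with solo step complexity $n$ or more, and they do not rule out saving bits by combining a few large registers with many small ones.

Both theorems come from results about sifters, the building block of~\cite{GHHW}. In an \emph{$f(k)$-sifter} each process returns \win{} or \lose. If $k$ processes participate, then at most $f(k)$ win, and not all lose. We call an algorithm that guarantees only the second property a \emph{selection algorithm}. Our main technical result limits the number of processes that such an algorithm can be sure to eliminate.

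\begin{theorem}\label{thm:selection}
Consider a selection algorithm for $n$ processes with solo step complexity $T$, which uses $m$ registers whose domain sizes sum to $V$. It has an execution in which the number of winners is at least
\[
  n-\min\{\,6m(m+1)VT,\ 5V^2T\,\}.
\]
\end{theorem}

The proof uses several earlier ideas. Block writes go back to Burns and Lynch~\cite{BL}. Keeping a process in reserve so that it can write a value again later is the idea behind the clones of Fich, Herlihy and Shavit~\cite{FHS}, and behind copycat arguments in parameterized verification~\cite{EGM}. Those arguments need identical processes, whereas ours may all run different programs. Processes that are poised to write the same value are also grouped together in~\cite{AEF}. Reductions from wait-free set agreement were developed into a method for space lower bounds by Ellen, Gelashvili and Zhu~\cite{EGZ}. Their simulators build one common execution and adopt its decisions. Ours build different executions, and take their decisions from maximum matchings.

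The sifter of~\cite{GHHW} stores up to four identifiers in a snapshot component. We modify it so that one identifier per register is enough.

\begin{theorem}\label{thm:sifter}
A $\lfloor\frac{9k+1}{10}\rfloor$-sifter for $n$ processes has a deterministic obstruction-free implementation with constant solo step complexity from seven registers, each with at most $4n+1$ values.
\end{theorem}

By Theorem~\ref{thm:selection}, a sifter with $O(1)$ registers and $O(1)$ solo steps that eliminates a constant fraction of $n$ processes needs a register with $\Omega(n)$ values. So for such sifters the register size in Theorem~\ref{thm:sifter} is optimal up to an additive constant number of bits.

Section~\ref{sec:model} describes the model and the known results we use. Section~\ref{sec:tas} derives the statements about TAS from Theorems~\ref{thm:selection} and~\ref{thm:sifter}, which are proved in Sections~\ref{sec:lower} and~\ref{sec:sifter}.

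\section{Model and Preliminaries}\label{sec:model}

There are $n\ge2$ processes, with identifiers $1,\dots,n$. They share $m\ge1$ atomic multi-writer registers, each with a finite domain and a fixed initial value. Programs may depend on the identifier and on $n$, and local memory is unlimited. Logarithms are to base 2 unless another base is shown.

The first \emph{step} of a process is its invocation, which accesses no register. Each later step is one read or one write. A step includes the local computation that follows it, so after a step the process has either returned or is \emph{poised} to perform a specific read or write. An \emph{execution} is a sequence of steps from the initial configuration, and a process \emph{participates} in it if it takes a step. A \emph{block write} to a set $O$ of registers consists of consecutive writes by distinct processes, one to each register of $O$.

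An algorithm has \emph{solo step complexity} at most $T$ if, from every reachable configuration, every process that has not returned can return by taking at most $T$ steps alone. Our lower bounds need only the existence of such a run. Hence they also hold for randomized algorithms that are correct for all coin outcomes, if $T$ bounds the shortest terminating solo run from each reachable configuration.

In a \emph{selection algorithm} every process returns \win{} or \lose, and every non-empty execution in which all participants have returned has a winner. It is an \emph{$f(k)$-sifter} if executions with $k$ participants have at most $f(k)$ winners. A 1-sifter is a \emph{weak leader election} algorithm. A linearizable TAS implementation is a weak leader election algorithm, with 0 read as \win. Conversely, weak leader election yields a linearizable TAS object at the cost of one more binary register and $O(1)$ more steps per process~\cite{GHW}.

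A \emph{snapshot object} is an array whose components are written individually and are all read at once by an atomic \emph{scan}. For the upper bound we use the following implementation.

\begin{theorem}[{\cite[Section 5]{GHHW}}]\label{thm:snapshot}
An $M$-component snapshot object has a linearizable obstruction-free implementation from $M+1$ registers, with solo step complexity $O(M)$. One register holds an identifier or $\bot$. Each of the others holds either its initial value or a triple consisting of a component value, the identifier of the process that wrote it, and one bit.
\end{theorem}

For the lower bound we use the impossibility of wait-free $(n-1)$-set agreement. We state it for snapshot objects, which have wait-free implementations from registers~\cite{AADGMS}.

\begin{theorem}[\cite{BG,HS,SZ}]\label{thm:set}
Consider a deterministic wait-free algorithm for $n$ processes that share a single-writer snapshot object with components of arbitrary size. Suppose each process decides the identifier of a process that has taken a step. Then in some run $n$ distinct identifiers are decided.
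\end{theorem}

\section{Register Size of Test-and-Set}\label{sec:tas}

In this section we assume Theorems~\ref{thm:selection} and~\ref{thm:sifter}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A TAS implementation is a selection algorithm with at most one winner. Since $V\le m2^b$, Theorem~\ref{thm:selection} gives $n-1\le 6m(m+1)VT\le12m^32^bT$. For binary registers $V\le 2m$, and so $n-1\le5V^2T\le20m^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g=2^{b-3}$, so that $2\le g<2n$. Divide the processes into $\lceil n/g\rceil\le 2n/g$ groups of size at most $g$. The sifter of Theorem~\ref{thm:sifter} for $g$ identifiers fits into $b$-bit registers, because $4g+1\le2^b$. Its function $f$ satisfies $f(k)-1\le\frac9{10}(k-1)$. Give each group a chain of $\lceil\log_{10/9}g\rceil=O(b)$ sifters, in which the winners of one sifter enter the next. This chain solves weak leader election within the group.

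The group winners then climb a balanced binary tree whose leaves are the groups. Each internal node has a sifter for two identifiers, and a process takes identifier 1 or 2 according to the child it comes from. Since $f(2)=1$, induction on the height shows that every subtree solves weak leader election among its processes. In total there are $O(bn/2^b)$ registers, and a process passes through $O(\log n)$ sifters. The transformation of~\cite{GHW} completes the construction.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:threshold} and~\ref{cor:bits}]
If $m,T\le\log^c n$, then Theorem~\ref{thm:lower} gives $b\ge\log n-4c\log\log n-O(1)$. For large $n$, Theorem~\ref{thm:upper} meets both limits with $b=\log n-(c-1)\log\log n+O(1)$. This proves Corollary~\ref{cor:threshold}.

Corollary~\ref{cor:bits} is immediate if $m\ge\log^2n$. Otherwise Theorem~\ref{thm:lower} gives $b\ge\epsilon\log n-O(\log\log n)$, and every obstruction-free TAS implementation has $m=\Omega(\log n)$~\cite{GW}.
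\end{proof}

\section{Sifter Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:selection}. Fix a selection algorithm with parameters $n,m,V,T$, and let $W$ be the largest number of winners in any of its executions.

\subsection{Intuition for the Proof}

We would like to take winners from different executions and make them all win in one. We cannot simply interleave their steps, because each of them expects to read particular values. However, a read cannot tell who wrote a value. If some spare process is poised to write $v$ to register $R$, then its single write serves all processes that want to read $v$ from $R$ at that moment. So with one spare process for each of the $V$ pairs $(R,v)$, any number of processes can advance by one step. Advancing them by $\tau$ steps takes only $V\tau$ spare processes. Initial values need separate care, since there may be no process that can write them back.

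The difficulty is to find the spare processes. They must be distinct, and they must themselves be led to their writes without losing. Each write we need might be offered by the same few processes. We record our needs as a fixed list of \emph{slots}, and try to match the slots to processes that can fill them. Whenever this fails, some process belongs to every maximum matching. As more candidates are discovered, the total number of processes that ever have this property is at most the number of slots.

This leads to a set agreement algorithm. There are $n$ \emph{simulators}, which share the process histories they have discovered. A simulator that cannot fill the slots decides a process that belongs to every maximum matching. A simulator that can fill them builds an execution and continues it. Not all participants can lose, so it discovers a winner or a new kind of write. After boundedly many discoveries it has a winner, and we include too many slots for winners to be filled. Thus every simulator decides, and Theorem~\ref{thm:set} implies that there are more than $n$ slots.

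\subsection{Notation and Terminology}

The two bounds of Theorem~\ref{thm:selection} come from two settings of three parameters:
\[
\begin{array}{llll}
\text{Setting I:} & L=m, & \Lambda=3mT, & K=3(m+1)VT;\\[2pt]
\text{Setting II:} & L=V, & \Lambda=T+1, & K=1.
\end{array}
\]
Let $\tau=(L+1)\Lambda$. We will prove that, in both settings,
\begin{equation}\label{eq:main}
  n\le W+V\tau+mK .
\end{equation}
In Setting I we have $V\tau=mK=3m(m+1)VT$. In Setting II we have $V\tau+mK=V(V+1)(T+1)+m\le5V^2T$. So \eqref{eq:main} implies the theorem.

A \emph{time} is an integer in $\{1,\dots,\tau\}$. For $0\le\ell\le L$, \emph{window} $\ell$ consists of the times $\ell\Lambda+1,\dots,(\ell+1)\Lambda$. A \emph{stamp} is a pair $(t,O)$, where $t$ is a time and $O$ is a set of registers. One should think of $O$ as the registers that may have been written by time $t$.

A \emph{trace} of process $p$ is the non-empty sequence of steps that $p$ takes in some finite execution, with a stamp attached to each step so that the times strictly increase. The steps record the values read and any coin outcomes. Hence $p$ can repeat them in any execution that gives its reads the recorded values. A trace \emph{offers} $(R,v)$ if at its end $p$ is poised to write $v$ to $R$. It is \emph{winning} if at its end $p$ has returned \win.

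Let $S$ be a set of traces. It may contain many unrelated traces of the same process. Let $F(S)$ be the set of pairs offered by traces in $S$, and let $C(S)$ be the set of registers that occur in these pairs. The \emph{level} of $S$ is
\[
  \ell(S)=|C(S)|\ \text{ in Setting I},\qquad \ell(S)=|F(S)|\ \text{ in Setting II}.
\]
In both settings $0\le\ell(S)\le L$.

There are $V\tau+mK+W+1$ \emph{slots}, of three kinds.
\begin{itemize}
\item For each register $R$, value $v$ in its domain, and time $t$, there is a \emph{value slot} $(R,v,t)$. A trace \emph{fits} it if the trace offers $(R,v)$ and all its times are smaller than $t$.
\item Each register $R$ has $K$ \emph{cover slots}. A trace fits them if it offers $(R,v)$ for some $v$.
\item There are $W+1$ \emph{win slots}. A trace fits them if it is winning.
\end{itemize}
A slot is \emph{active} in $S$ if some trace of $S$ fits it. An \emph{assignment} for $S$ chooses, for each active slot, a trace of $S$ that fits it, so that the chosen traces belong to distinct processes. Let $G(S)$ be the bipartite graph in which a process is adjacent to a slot if one of its traces in $S$ fits that slot. Then $S$ has an assignment if and only if some matching of $G(S)$ covers all active slots.

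A \emph{script} is a finite set $S$ of traces that has the following properties.
\begin{enumerate}
\item[(S1)] If $(t,O)$ and $(t',O')$ are stamps in $S$ and $t\le t'$, then $O\subseteq O'$.
\item[(S2)] Every non-empty prefix of a trace in $S$ is in $S$.
\item[(S3)] If a step with stamp $(t,O)$ accesses a register $R\notin O$, then it is a read that returns the initial value of $R$.
\item[(S4)] If a step with stamp $(t,O)$ reads $v$ from a register $R\in O$, then slot $(R,v,t)$ is active in $S$.
\item[(S5)] If $S$ has no winning trace, then all times in $S$ are at most $\ell(S)\Lambda$.
\end{enumerate}
The empty set is a script. Properties (S2)--(S5) are preserved under unions, because the level and the set of active slots can only grow when traces are added. Also, since an invocation is not a write, (S2) implies that whenever a trace of $S$ writes $v$ to $R$, the pair $(R,v)$ is in $F(S)$.

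\subsection{Proof of the Lower Bound}

Lemma~\ref{lem:realize} turns an assignment into an execution, and Lemma~\ref{lem:extend} uses that execution to enlarge the script. Lemma~\ref{lem:matching} deals with scripts that have no assignment. These three lemmas are then combined in the simulation.

\begin{lemma}\label{lem:realize}
Suppose a script $S$ has an assignment. Then there is an execution $E$ whose participants are exactly the assigned processes, with the following properties.
\begin{enumerate}
\item[(a)] A process assigned to a cover slot or a win slot performs exactly its assigned trace.
\item[(b)] A process assigned to a value slot $(R,v,t)$ performs its assigned trace, possibly followed by its write of $v$ to $R$. If it performs this write, then $S$ has a stamp $(t,O)$ with $R\in O$.
\end{enumerate}
In particular, $S$ has no winning trace.
\end{lemma}

\begin{proof}
We build $E$ in rounds $t=1,\dots,\tau$. Round $t$ is empty if no assigned trace has a step with time $t$. Otherwise, by (S1), all such steps have the same stamp $(t,O)$, and each process has at most one of them.

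First we schedule, in any order, those steps with time $t$ that are not reads of registers in $O$. Then we go through the pairs $(R,v)$ such that $R\in O$ and some assigned trace reads $v$ from $R$ at time $t$. By (S4), slot $(R,v,t)$ is active. The process assigned to it completed its trace before round $t$. It has taken no step since, because it is assigned to no other slot. We let it write $v$ to $R$, and immediately afterwards we schedule all reads of $v$ from $R$ that have time $t$.

We check that every read returns its recorded value. For registers in $O$ this holds by construction. By (S3) and the construction, a write in a round with stamp $(t',O')$ goes to a register in $O'$. If $t'\le t$, then $O'\subseteq O$ by (S1). So the registers outside $O$ hold their initial values throughout round $t$, and by (S3) these are the recorded values.

This proves (a) and (b). If $S$ had a winning trace, then all win slots would be active, and $E$ would have $W+1$ winners. This contradicts the definition of $W$.
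\end{proof}

\begin{lemma}\label{lem:extend}
Suppose a script $S$ has an assignment, and let $i$ be any process. Then there is a finite set of traces $S'\supseteq S$ that satisfies (S2)--(S5) and has the following properties.
\begin{enumerate}
\item[(a)] Each trace in $S'$ belongs to $i$ or to a process that has a trace in $S$.
\item[(b)] Each stamp in $S'$ occurs in $S$, or is of the form $(t,C(S))$ with $t$ in window $\ell(S)$.
\item[(c)] $S'$ has a winning trace, or $\ell(S')>\ell(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O=C(S)$ and $\ell=\ell(S)$, and let $E$ be the execution of Lemma~\ref{lem:realize}. Since $S$ has no winning trace, all its times are at most $\ell\Lambda$, by (S5). The steps of the assigned traces keep their stamps in $E$. Each additional write receives the stamp named in Lemma~\ref{lem:realize}(b). In this way the steps of every participant of $E$ form a trace that uses only stamps of $S$, and whose steps obey (S3) and (S4). All pairs written in $E$ are in $F(S)$.

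If $O\ne\emptyset$, then at the end of $E$ each register of $O$ has $K$ processes from its cover slots poised to write to it. The other participants, at most $V\tau$ in number, come from value slots. If $O=\emptyset$, then no slot is active and $E$ is empty.

We now continue $E$. To \emph{run} a process means to let it take a solo run of at most $T$ steps in which it returns. This run is empty if the process has already returned.

\medskip\noindent\emph{Setting I.}
If $O\neq\emptyset$, divide the participants of $E$ into $K$ groups. Each group gets one process from a cover slot of each register in $O$, and at most $m$ processes from value slots. This is possible because $V\tau=mK$. If $O=\emptyset$, take the single group $\{i\}$.

The groups take their turns one after another. A turn begins with a block write to $O$ by the group's processes from cover slots. Then the members of the group are run one at a time. We stop the whole construction as soon as the process being run has won or is poised to write outside $O$. This condition is tested at the start of its run and after each of its steps.

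The construction does stop. Otherwise we would obtain a non-empty execution in which all participants have lost. Let $\beta$ be the sequence of steps in the turn during which it stops. The group has at most $2m$ members, so $|\beta|\le m+2mT\le\Lambda$. Give the $j$-th step of $\beta$ the stamp $(\ell\Lambda+j,O)$. The members of this group take steps only in $E$ and in $\beta$, so the steps of each member form a trace. Let $S'$ consist of $S$ and all non-empty prefixes of these traces.

No register outside $O$ is ever written, so (S3) holds. For (S4), suppose a step of $\beta$ with time $t$ reads $v$ from $R\in O$. Since $\beta$ begins with a block write to $O$, the last write to $R$ before this read is in $\beta$, and is performed by a member of the group. The prefix of the writer's trace that ends just before this write is in $S'$ and fits $(R,v,t)$. Finally, (c) holds by the stopping rule.

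\medskip\noindent\emph{Setting II.}
If $O\ne\emptyset$, let the processes from cover slots perform a block write to $O$, and then run the participants of $E$ one at a time. If $O=\emptyset$, run $i$. We stop as soon as the process $p$ being run has won or is poised to write a pair that is not in $F(S)$. As before, this must happen. Process $p$ has taken at most $T+1=\Lambda$ steps after $E$. Give the $j$-th of them the stamp $(\ell\Lambda+j,O)$. Let $S'$ consist of $S$ and all non-empty prefixes of the resulting trace of $p$.

Only pairs in $F(S)$ are ever written, so (S3) holds. Suppose one of the newly stamped steps, with time $t$, reads $v$ from $R\in O$. It follows the block write, so $v$ has been written to $R$, and therefore $(R,v)\in F(S)$. A trace of $S$ that offers this pair has all its times at most $\ell\Lambda<t$, so it fits $(R,v,t)$. This proves (S4). Again (c) holds by the stopping rule.

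\medskip
In both settings (S2), (a) and (b) hold by construction. All times in $S'$ are at most $(\ell+1)\Lambda$, so (S5) follows from (c).
\end{proof}

Call a process \emph{forced} in $G(S)$ if every maximum matching of $G(S)$ covers it.

\begin{lemma}\label{lem:matching}
(a) If $S$ has no assignment, then some process is forced in $G(S)$.

(b) Let $S_1\subseteq\dots\subseteq S_r$. The number of processes that are forced in at least one of $G(S_1),\dots,G(S_r)$ is at most the size of a maximum matching of $G(S_r)$.
\end{lemma}

\begin{proof}
(a) Let $Z$ be a minimum vertex cover of $G(S)$. By K\H{o}nig's theorem, a maximum matching has $|Z|$ edges. Each of them contains a vertex of $Z$, so every maximum matching covers all of $Z$. Since there is no assignment, a maximum matching misses some active slot. That slot is not in $Z$, so its neighbours are in $Z$, and they are forced.

(b) The graphs are increasing. Start with a maximum matching $M_1$ of $G(S_1)$, and obtain a maximum matching $M_{j+1}$ of $G(S_{j+1})$ from $M_j$ by augmenting paths. Augmentation leaves covered vertices covered. A process that is forced in $G(S_j)$ is covered by $M_j$, and hence by $M_r$.
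\end{proof}

\begin{figure}[t]
\centering
\begin{minipage}{.9\textwidth}
\textbf{Shared Object:} a single-writer snapshot object $H[1..n]$. Each component holds a set of traces and is initially empty.
\medskip
\begin{algorithmic}[1]
\Loop
  \State $S:=$ the union of the components returned by $H$.scan()
  \If{$S$ has no assignment}
     \State \textbf{decide} the smallest process that is forced in $G(S)$, and halt
  \EndIf
  \State $H[i]$.write($S'$), where $S'$ is given by Lemma~\ref{lem:extend} for $S$ and $i$
\EndLoop
\end{algorithmic}
\end{minipage}
\caption{The algorithm of simulator $i\in\{1,\dots,n\}$}
\label{fig:sim}
\end{figure}

The simulation is shown in Figure~\ref{fig:sim}. For each $S$ and $i$ we fix one choice of $S'$ in advance, so the simulators are deterministic. We call each set $S$ computed from a scan a \emph{view}. The next lemma shows that Lemma~\ref{lem:extend} is applicable whenever a simulator uses it.

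\begin{lemma}\label{lem:views}
In every run of the simulation, each view is a script and contains all earlier views.
\end{lemma}

\begin{proof}
We use induction on the order of the scans. A simulator writes a superset of its latest view, and that view contains the previous value of its component. So components only grow, and a view $S$ contains all earlier views.

Each non-empty component that contributes to $S$ was obtained from an earlier view by Lemma~\ref{lem:extend}. It satisfies (S2)--(S5), and therefore so does the union $S$.

It remains to prove (S1). By repeated use of Lemma~\ref{lem:extend}(b), each stamp in $S$ has the form $(t,C(U))$, where $U$ is an earlier view and $t$ is in window $\ell(U)$. Take two such stamps $(t,C(U))$ and $(t',C(U'))$ with $t\le t'$. Then $\ell(U)\le\ell(U')$. If $U\subseteq U'$, then $C(U)\subseteq C(U')$. Otherwise $U'\subseteq U$, and so the two levels are equal. In either setting, nested sets of the same level have $C(U)=C(U')$.
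\end{proof}

\begin{lemma}\label{lem:agreement}
The simulation is wait-free, and each decision is the identifier of a simulator that has taken a step. In any run, at most $W+V\tau+mK$ distinct identifiers are decided.
\end{lemma}

\begin{proof}
A simulator whose view has no assignment decides, by Lemma~\ref{lem:matching}(a). Suppose two consecutive views of one simulator both have assignments. The second contains the set $S'$ that the simulator wrote in between, and by Lemma~\ref{lem:realize} it has no winning trace. By Lemma~\ref{lem:extend}(c), its level is higher than that of the first. So a simulator decides after at most $L+2$ scans.

If $p$ is decided, then $p$ has an edge in $G(S)$, and so it has a trace in the view $S$. By Lemma~\ref{lem:extend}(a), the first write to $H$ that contains a trace of $p$ is performed by simulator $p$.

Finally, let $S$ be the last view at which a decision is made. It has no assignment, so a maximum matching of $G(S)$ misses at least one of the $V\tau+mK+W+1$ slots. The bound now follows from Lemmas~\ref{lem:views} and~\ref{lem:matching}(b).
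\end{proof}

By Lemma~\ref{lem:agreement} and Theorem~\ref{thm:set}, some run of the simulation has $n$ distinct decisions, and so $n\le W+V\tau+mK$. This is inequality~\eqref{eq:main}, and Theorem~\ref{thm:selection} is proved.

\section{Sifter Implementation}\label{sec:sifter}

In this section we prove Theorem~\ref{thm:sifter}. The algorithm appears in Figure~\ref{fig:sifter}.

We keep the layout of the sifter of~\cite{GHHW}. A process wins by filling a three-component array $A$ with its identifier. If it holds only one component of $A$, then it must fill a second array $B$ before it may write to $A$ again. In~\cite{GHHW}, each entry of $B$ carries a copy of $A$, which allows outdated entries to be recognized. We drop these copies. Instead, a process ignores the entries of $B$ whose owners are absent from $A$, and it erases its own entries before it loses. Our comparison of scans with writes to $A$ adapts the pigeonhole argument of~\cite{GHHW}.

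\begin{figure}[t]
\centering
\begin{minipage}{.9\textwidth}
\textbf{Shared Objects:} arrays $A[0..2]$ and $B[0..2]$, which together form a 6-component snapshot object. Each component holds an identifier or $\bot$, and is initially $\bot$.
\smallskip

\textbf{Notation:} $\num(q,x)$ is the number of entries of $x$ equal to $q$. Process $p$ is \emph{unopposed} in $(x,y)$ if $\num(p,x)=1$, and every other process $q$ that occurs in $x$ has $\num(q,x)=1$ and $\num(q,y)=0$.
\medskip
\begin{algorithmic}[1]
\State $A[0]$.write($p$)
\Loop
  \State $(x,y):=\mathrm{scan}(A,B)$
  \If{$\num(p,x)=3$}\label{l:wintest}
     \State \Return \win
  \ElsIf{$\num(p,x)=2$, or $p$ is unopposed and $\num(p,y)=3$}\label{l:Atest}
     \State $A[j]$.write($p$), for the least $j$ with $x[j]\ne p$
  \ElsIf{$p$ is unopposed}
     \State $B[j]$.write($p$), for the least $j$ with $y[j]\ne p$
  \ElsIf{$\num(p,y)>0$}
     \State $B[j]$.write($\bot$), for the least $j$ with $y[j]=p$\label{l:erase}
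  \Else
     \State \Return \lose
  \EndIf
\EndLoop
\end{algorithmic}
\end{minipage}
\caption{A sifter with one identifier per component; code for process $p$}
\label{fig:sifter}
\end{figure}

\subsection{Notation and Terminology}

We first treat the snapshot object as atomic, and fix a finite execution. An \emph{epoch} begins with a write to $A$ and lasts until just before the next write to $A$, or until the end of the execution. Its \emph{members} are the processes that occur in $A$ during it. A write to $B$ is \emph{stray} if the writer is not a member of the current epoch.

A \emph{permit} is a scan that satisfies the condition in Line~\ref{l:wintest} or Line~\ref{l:Atest}. Only members obtain permits. After a permit, a process either returns or is poised to write to $A$, so it takes no further step in that epoch. Hence an epoch contains at most three permits.

\subsection{Proof of Correctness}

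Throughout, we use the fact that identifier $p$ is written only by process $p$.

\begin{lemma}\label{lem:notall}
If at least one process participates, then not all participants lose.
\end{lemma}

\begin{proof}
Suppose they all lose, and let $x$ be the final value of $A$. If some process occurs at least twice in $x$, then these entries have been present since its last write to $A$. Its last scan sees them, so it does not lose. Therefore no process occurs twice in $x$.

The last writer of $A$ occurs in $x$. Among the processes that occur in $x$, let $p$ be the one whose last scan is latest. This scan follows the last write to $A$, so it sees $x$. Since $p$ loses, it is not unopposed, and so the scan finds in $B$ another process $q$ that occurs in $x$. But $q$ performed its own last scan earlier. As $q$ lost, that scan found no copy of $q$ in $B$, and $q$ has not written since. This is a contradiction.
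\end{proof}

\begin{lemma}\label{lem:stray}
A process that performs a stray write does not win, and performs at most four stray writes in total.
\end{lemma}

\begin{proof}
After its first stray write, $p$ scans and finds itself absent from $A$. It then loses or executes Line~\ref{l:erase}, and the same is true in every later iteration. Each of these executions of Line~\ref{l:erase} concerns a different component of $B$, because $p$ never writes its identifier again.
\end{proof}

\begin{lemma}\label{lem:onepermit}
An epoch without stray writes contains at most one permit.
\end{lemma}

\begin{proof}
If a member occurs at least twice in $A$, then no other process can obtain a permit. So suppose every member occurs once, and let $q$ obtain the first permit. At that point $B=(q,q,q)$, and $q$ takes no further step in the epoch.

Let $r$ be another member. A later scan by $r$ that finds $q$ in $B$ is not a permit, since $r$ is not unopposed. If $r$ writes after this scan, then it does so in Line~\ref{l:erase}, to a component that held $r$ at the scan. That component cannot hold $q$ again during the epoch. Thus, as long as $q$ occurs in $B$, process $r$ can overwrite a copy of $q$ only with a write it was already poised to perform at $q$'s permit.

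There are at most two other members, and no other process writes to $B$ in this epoch. So one of the three copies of $q$ remains until the end of the epoch, and there is no second permit.
\end{proof}

\begin{lemma}\label{lem:count}
If $k\ge1$ processes participate, then at most $\lfloor(9k+1)/10\rfloor$ of them win.
\end{lemma}

\begin{proof}
Let $w\ge1$ be the number of winners, and let $N$ be the number of writes to $A$, which is also the number of epochs. A process obtains a permit between any two of its writes to $A$, and a winner obtains one more after its last write. So there are at least $N-(k-w)$ permits.

The winning scans lie in distinct epochs. Consider the epoch that follows the one in which $p$ wins. In it, $A$ holds two copies of $p$ and one other identifier. Process $p$ has returned, and the other member is not unopposed, so this epoch has no permit. There are at least $w-1$ such epochs.

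By Lemma~\ref{lem:stray}, at most $4(k-w)$ epochs contain a stray write. Each of them has at most three permits, and by Lemma~\ref{lem:onepermit} every other epoch has at most one. Therefore
\[
  N-(k-w)\ \le\ N-(w-1)+8(k-w),
\]
which gives $10w\le9k+1$.
\end{proof}

\begin{lemma}\label{lem:solo}
From any reachable configuration, a process that runs alone returns after $O(1)$ operations on the snapshot object.
\end{lemma}

\begin{proof}
After at most one write, the process scans. If it holds at least two components of $A$, it wins after at most one more write. If it is unopposed, then it stays unopposed while it fills $B$, and it wins after two further writes to $A$. Otherwise it erases its at most three entries of $B$. This does not make it unopposed, so it then loses.
\end{proof}

Finally, we replace the snapshot object by the implementation of Theorem~\ref{thm:snapshot} with $M=6$. Lemmas~\ref{lem:notall} and~\ref{lem:count} carry over by linearizability, and the solo step complexity is constant by Lemma~\ref{lem:solo}. Every value written to a component is either $\bot$ or the identifier of the writer. So each triple is determined by an identifier and two bits, and each of the seven registers takes at most $4n+1$ values. This proves Theorem~\ref{thm:sifter}.

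\end{document}
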